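# Regularized barycentric Rényi divergences of quantum channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mosonyi recently proved that, on invertible states, all barycentric Rényi divergences generated by monotone quantum relative entropies regularize to the log-Euclidean one. We solve the corresponding problem for finite families of finite-dimensional channels with invertible Choi operators. The regularization is again independent of the generating relative entropies, and it equals the *amortized* log-Euclidean divergence.

For the same class of channels, these divergences determine the optimal error exponents of hypothesis exclusion when an inconclusive outcome is allowed whose probability must vanish on every device, with or without memory. Parallel strategies are optimal, and a strong converse holds against adaptive ones. For ordinary adaptive exclusion, this improves the converse bound of Ji, Mishra, Mosonyi and Wilde to its regularization, which can be strictly smaller.

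## I. Introduction

For finitely many classical channels $(W_x)_{x\in\mathcal X}$ and a probability distribution $P$ on $\mathcal X$, the multivariate Rényi divergence is
$$\max_a\Big\{-\log\sum_b\prod_xW_x(b|a)^{P(x)}\Big\}.$$
Its maximum over $P$ is the optimal error exponent of *exclusion*, the task of using an unknown channel $n$ times and naming one hypothesis that is false [3, 4].

For quantum states $W=(W_x)$ and quantum relative entropies $D^{q_x}$, Mosonyi, Bunth and Vrana [2] introduced the barycentric Rényi divergence $\inf_\omega\sum_xP(x)D^{q_x}(\omega\|W_x)$. The Umegaki relative entropy $D=D^{\rm Um}$ gives the log-Euclidean divergence
$$D_P^{\rm LE}(W):=\min_\omega\sum_xP(x)D(\omega\|W_x),$$
which equals $-\log\operatorname{Tr}\exp\sum_xP(x)\log W_x$ for invertible $W_x$. Mosonyi [1] showed that on invertible states every choice of monotone $D^{q_x}$ regularizes to $D_P^{\rm LE}$. This raises two questions: what is the corresponding quantity for channels, and what does it measure?

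For channels $\mathcal N=(\mathcal N_x)_{x\in\mathcal X}$ from $A$ to $B$, define the barycentric Rényi and Chernoff divergences
$$D_P^{{\rm b},\mathbf q}(\mathcal N):=\inf_{\mathcal T}\sup_\psi\sum_xP(x)D^{q_x}(\mathcal T(\psi)\|\mathcal N_x(\psi)),$$
$$C^{{\rm b},\mathbf q}(\mathcal N):=\inf_{\mathcal T}\sup_\psi\max_xD^{q_x}(\mathcal T(\psi)\|\mathcal N_x(\psi)).$$
Here $\mathcal T$ runs over channels from $A$ to $B$, and $\psi$ over pure states of $A$ and a reference system $R$. Ji, Mishra, Mosonyi and Wilde [4, 5] bounded the exponent of state exclusion by $\max_PD_P^{\rm LE}$. They bounded that of adaptive channel exclusion by $C^{\rm b,max}$, which is generated by the Belavkin–Staszewski relative entropy $D^{\max}$.

Following the general notion of amortization in [7], define
$$D_P^{\rm am}(\mathcal N):=\sup\Big\{D_P^{\rm LE}\big((\mathcal N_x(\sigma_x))_x\big)-D_P^{\rm LE}\big((\sigma_x)_x\big)\Big\},\qquad C^{\rm am}(\mathcal N):=\sup_PD_P^{\rm am}(\mathcal N).$$
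The first supremum is over all $R$ and all positive definite $\sigma_x$ on $RA$.

**Theorem I.1.** *Let $\mathcal N$ be a finite family of finite-dimensional channels with invertible Choi operators, and let $\mathcal N^{\otimes n}:=(\mathcal N_x^{\otimes n})_x$. For every $P$ and all monotone quantum relative entropies $D^{q_x}$,*
$$\lim_{n\to\infty}\frac1nD_P^{{\rm b},\mathbf q}(\mathcal N^{\otimes n})=D_P^{\rm am}(\mathcal N),\qquad\lim_{n\to\infty}\frac1nC^{{\rm b},\mathbf q}(\mathcal N^{\otimes n})=C^{\rm am}(\mathcal N).$$

For $\dim A=1$, the first identity is the theorem of [1] for invertible states. In general, the limit can exceed the regularized log-Euclidean divergence of the channel outputs by an arbitrary amount (Example IV.3).

For the second question, let an exclusion strategy output either some $x\in\mathcal X$, meaning "not $\mathcal N_x$", or an inconclusive result. Let $e_x$ be the probability of the output $x$ when the channel is $\mathcal N_x$.

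**Theorem I.2.** *Let $\mathcal N$ be as in Theorem I.1, and let $r\in\mathbb R^{\mathcal X}$.*

*(i) Suppose that $\sum_xP(x)r_x<D_P^{\rm am}(\mathcal N)$ for some $P$. Then, for some $\kappa>0$ and all large $n$, there is a parallel strategy with $e_x\le e^{-nr_x}$ for all $x$ that is inconclusive with probability at most $e^{-\kappa n}$ on every channel from $A^n$ to $B^n$.*

*(ii) Suppose that $\sum_xP(x)r_x>D_P^{\rm am}(\mathcal N)$ for every $P$. Then there are $\kappa>0$ and a causal device with classical memory such that, for all large $n$, every adaptive strategy with $e_x\le e^{-nr_x}$ for all $x$ is conclusive on this device with probability at most $e^{-\kappa n}$.*

Thus $C^{\rm am}$ is the exact symmetric exponent of this task, and adaptivity does not improve it. Without the inconclusive outcome, adaptivity can improve the exponent for two general channels [13, 14]. For invertible states, the theorem identifies a task in which the log-Euclidean bound of [4] is attained.

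For ordinary adaptive exclusion we obtain the upper bound $C^{\rm am}$ (Corollary IV.2). It can be strictly smaller than even $C^{\rm b,Um}$ (Example IV.4). We do not determine the exponent of ordinary exclusion.

Inconclusive outcomes in binary state discrimination were studied by Ji and Regula [6]. They require conclusiveness only under the two hypotheses, and obtain relative entropies as exponents. We require it on every device.

The proof in [1] tilts a product state with a universal symmetric state. Applied to Choi operators, this need not give a trace-preserving map, so we use three other steps:

1. We smooth separately for each hypothesis and pass to a common majorant.
2. We show that $D_P^{\rm am}$ is dual to a chain rule with an input-dependent cost.
3. We convert that cost into a classical score and apply Blackwell's approachability strategy [15].

The main external input is the recently proved continuity of the regularized sandwiched Rényi channel divergence at order one [10, 11, 12].

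## II. Preliminaries

All systems are finite-dimensional, and maps act as the identity on other tensor factors. For completely positive (CP) maps, $\mathcal F\le\mathcal G$ means that $\mathcal G-\mathcal F$ is CP. For $V:A\to B\otimes E$, put $\Phi_V:=\operatorname{Tr}_EV(\cdot)V^*$. We use that every extension of a state arises from any purification by a channel on the purifying system.

If a CP map $\mathcal M$ has an invertible Choi operator $J$, then
$$\mathcal T_n\le\Lambda^n\mathcal M^{\otimes n}\quad\text{for every channel }\mathcal T_n:A^n\to B^n,\tag{1}$$
whenever $\Lambda\ge\dim A/\lambda_{\min}(J)$. Indeed, the Choi operator of $\mathcal T_n$ has trace $(\dim A)^n$.

Throughout, $\mathcal N$ is as in Theorem I.1, and $\Lambda\ge1$ satisfies (1) for every $\mathcal N_x$. In particular, $\mathcal N_x(\sigma)>0$ whenever $\sigma>0$.

**Relative entropies.** A monotone quantum relative entropy extends the Kullback–Leibler divergence and does not increase under channels. Every such $D^q$ lies between the measured and the Belavkin–Staszewski relative entropies [1, 16]:
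$$D^{\rm meas}\le D^q\le D^{\max}.\tag{2}$$
Here $D^{\max}(\rho\|\sigma)=\operatorname{Tr}\rho\log(\rho^{1/2}\sigma^{-1}\rho^{1/2})$, with the usual support conventions.

Both $\Delta=D$ and $\Delta=D^{\max}$ are additive on direct sums, and hence subadditive on sums of pairs. They satisfy
$$\Delta(\rho\|t\sigma)=\Delta(\rho\|\sigma)-(\operatorname{Tr}\rho)\log t,\qquad\rho\le\lambda\sigma\ \Rightarrow\ \Delta(\rho\|\sigma)\le(\operatorname{Tr}\rho)\log\lambda .$$
Both $D$ and $D^{\rm meas}$ are non-increasing in the second argument, and $D$ is jointly lower semicontinuous.

Let $\tau>0$ act on a $d$-dimensional space, and let $\omega$ be an $n$-partite state with marginals $\omega^{(k)}$. Subadditivity of entropy and pinching [17] give
$$D(\omega\|\tau^{\otimes n})\ge\sum_kD(\omega^{(k)}\|\tau),\qquad D^{\rm meas}(\omega\|\tau^{\otimes n})\ge D(\omega\|\tau^{\otimes n})-d\log(n+1).\tag{3}$$

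**Sandwiched Rényi divergences.** For $s>0$, put
$$Q_{1+s}(\rho\|\sigma):=\operatorname{Tr}\big(\sigma^{-\frac s{2+2s}}\rho\,\sigma^{-\frac s{2+2s}}\big)^{1+s},$$
with value $+\infty$ unless $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$. This quantity is monotone under channels [18], additive on direct sums and multiplicative on tensor products. For a state $\rho$, the divergence $D_{1+s}:=s^{-1}\log Q_{1+s}$ tends to $D$ as $s\searrow0$. Monotonicity gives, for $0\le M\le I$ and $\lambda>0$,
$$(\operatorname{Tr}M\rho)^{1+s}\le Q_{1+s}(\rho\|\sigma)(\operatorname{Tr}M\sigma)^s,\qquad\operatorname{Tr}(\rho-\lambda\sigma)_+\le\lambda^{-s}Q_{1+s}(\rho\|\sigma).\tag{4}$$

With $D_1:=D$, let
$$D_\alpha^{\rm reg}(\mathcal T\|\mathcal M):=\sup_n\frac1n\sup_\psi D_\alpha(\mathcal T^{\otimes n}(\psi)\|\mathcal M^{\otimes n}(\psi)).$$
We use the following known results.

**Theorem II.1.** *Let $\mathcal T=\Phi_V$ be a channel and $\mathcal M$ a CP map.*

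*(a) (Gour; in this form [10, Lemma 2].) For every $\lambda>0$ there is a $V'$ such that $\Phi_{V'}\le\lambda\mathcal M$ and*
$$\|V-V'\|^2\le\sup_\psi\operatorname{Tr}(\mathcal T(\psi)-\lambda\mathcal M(\psi))_+.$$

*(b) (Fawzi and Fawzi [9].) For $\alpha>1$ and all states $\rho,\sigma$ on $RA$,*
$$D_\alpha(\mathcal T(\rho)\|\mathcal M(\sigma))\le D_\alpha(\rho\|\sigma)+D_\alpha^{\rm reg}(\mathcal T\|\mathcal M).$$

*(c) ([10, Theorem 1]; also [11, 12].) $\lim_{\alpha\searrow1}D_\alpha^{\rm reg}(\mathcal T\|\mathcal M)=D_1^{\rm reg}(\mathcal T\|\mathcal M)$.*

In [10], $\mathcal M$ is a channel and $\lambda\ge1$. To get the above form, take a small $t>0$ and complete $t\mathcal M$ to a channel using one extra output dimension. This shifts all divergences by $-\log t$. In (a), use $\lambda/t$ and compress $V'$ to the original output space.

**Strategies and devices.** An *adaptive strategy* consists of an initial state on $RA$, channels from $RB$ to $RA$ between consecutive uses, and final effects $M_x\ge0$ with $\sum_xM_x\le I$. The remaining effect is the inconclusive outcome. A *parallel strategy* is the special case in which all inputs are prepared at the start.

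A *causal device with classical memory* applies at each use an instrument from $A$ to $B$, chosen according to the outcomes of its earlier instruments. The outcomes are hidden from the experimenter. Used in parallel, such a device is a channel from $A^n$ to $B^n$.

## III. Regularized barycentric Rényi divergences of channels

### A. Common majorants

Operators close to a given state have a common upper bound with trace close to one. We use this twice. The first use produces one input from which a different smoothed state can be extracted for each hypothesis.

**Lemma III.1.** *For $x\in\mathcal X$, let $\rho_x$ be states on $R_xA$ with a common marginal $\rho_A$. Let $\sigma_x>0$ and $a_x>D(\rho_x\|\sigma_x)$. There are pure states $\psi_n$ on $R'_nA^n$ and trace non-increasing CP maps $\mathcal L_{n,x}:R'_n\to R_x^n$ such that $\tilde\rho_{n,x}:=\mathcal L_{n,x}(\psi_n)$ satisfies*
$$\tilde\rho_{n,x}\le e^{na_x}\sigma_x^{\otimes n},\qquad\|\tilde\rho_{n,x}-\rho_x^{\otimes n}\|_1\to0\ \text{ exponentially fast}.$$

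*Proof.* Choose $s>0$ with $D_{1+s}(\rho_x\|\sigma_x)<a_x$ for all $x$. By (4) and Theorem II.1(a) with trivial input, there are operators $0\le\rho'_{n,x}\le e^{na_x}\sigma_x^{\otimes n}$ that are exponentially close to $\rho_x^{\otimes n}$ in trace norm. The operator
$$\gamma_n:=\rho_A^{\otimes n}+\sum_x\big(\operatorname{Tr}_{R_x^n}\rho'_{n,x}-\rho_A^{\otimes n}\big)_+$$
dominates all their marginals on $A^n$, and $t_n:=\operatorname{Tr}\gamma_n\ge1$ tends to $1$ exponentially fast.

Let $\psi_n$ purify $\gamma_n/t_n$, and put $\tilde\rho_{n,x}:=\rho'_{n,x}/t_n$. Then $\tilde\rho_{n,x}$ is a direct summand of an extension of $\gamma_n/t_n$ to $(R_x^n\oplus\mathbb C)\otimes A^n$. Hence it is obtained from $\psi_n$ by a trace non-increasing CP map on $R'_n$. ∎

The second use produces one trace-preserving map that works for all hypotheses.

**Lemma III.2.** *Let $\mathcal T$ be a channel and let $\mathcal M_x$ be CP maps. Let $\lambda,L\ge1$, $s>0$ and $\varepsilon\in(0,1)$. Suppose that, for every $x$, every channel is dominated by $L\mathcal M_x$, and*
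$$Q_{1+s}(\mathcal T(\psi)\|\mathcal M_x(\psi))\le\varepsilon^2\lambda^s\quad\text{for all }\psi.$$
*Then there is a channel $\mathcal T'$ such that, for all $x$ and $\psi$,*
$$D^{\max}(\mathcal T'(\psi)\|\mathcal M_x(\psi))\le\log(2\lambda)+(|\mathcal X|+3)\,\varepsilon\log L .$$

*Proof.* Write $\mathcal T=\Phi_V$. By (4) and Theorem II.1(a), there are $V_x$ with $\Phi_{V_x}\le\lambda\mathcal M_x$ and $\|V_x-V\|\le\varepsilon$. We have
$$\Phi_{V_x}\le(1+\varepsilon)\Phi_V+(1+\varepsilon^{-1})\Phi_{V_x-V}\le\mathcal G:=(1+\varepsilon)\Big(\mathcal T+\varepsilon^{-1}\sum_{x'}\Phi_{V_{x'}-V}\Big).$$
Put $t:=(1+\varepsilon)(1+|\mathcal X|\varepsilon)$. Then $\mathcal G/t$ is trace non-increasing, so there is a channel $\mathcal T'\ge\mathcal G/t$.

Fix $x$ and $\psi$, and put $\tau:=\mathcal M_x(\psi)$. Write $\mathcal T'(\psi)=\omega_1+\omega_2$ with $\omega_1:=\Phi_{V_x}(\psi)/t$. Then $0\le\omega_1\le\lambda\tau$ and $0\le\omega_2\le L\tau$. Moreover,
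$$\operatorname{Tr}\omega_2\le1-(1-\varepsilon)^2/t\le(|\mathcal X|+3)\varepsilon.$$
The claim follows from
$$D^{\max}(\omega_1+\omega_2\|\tau)\le\sum_{i=1,2}D^{\max}(\omega_i\|\tau/2)\le(\operatorname{Tr}\omega_1)\log(2\lambda)+(\operatorname{Tr}\omega_2)\log(2L).\qquad∎$$

### B. The amortized log-Euclidean divergence

Fix $P$. For all positive semidefinite $\sigma_x$ on $RA^n$,
$$D_P^{\rm LE}\big((\mathcal N_x^{\otimes n}(\sigma_x))_x\big)\le D_P^{\rm LE}\big((\sigma_x)_x\big)+nD_P^{\rm am}(\mathcal N).\tag{5}$$
For positive definite $\sigma_x$, this follows by applying the channels one at a time. The general case follows by using $\sigma_x+\delta I$ and letting $\delta\searrow0$, since $D_P^{\rm LE}$ is lower semicontinuous and non-increasing in each argument. In particular, $D_P^{\rm am}(\mathcal N^{\otimes n})\le nD_P^{\rm am}(\mathcal N)$.

**Lemma III.3.** *For every pure state $\psi$ on $RA$,*
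$$\inf_{\mathcal T}\sum_xP(x)D(\mathcal T(\psi)\|\mathcal N_x(\psi))\le D_P^{\rm am}(\mathcal N).$$

*Proof.* Both sides vanish if $P$ is a point mass, so assume $|\operatorname{supp}P|\ge2$. For $\delta>0$, put
$$\sigma:=\psi+\delta I,\qquad\tau_x:=\mathcal N_x(\sigma),\qquad h(\omega):=\sum_xP(x)D(\omega\|\tau_x).$$
By compactness and lower semicontinuity, it suffices to prove $\min_{\mathcal T}h(\mathcal T(\psi))\le D_P^{\rm am}(\mathcal N)$ for each $\delta$.

The states $\mathcal T(\psi)$ are exactly the states $\omega$ on $RB$ with $\omega_R=\psi_R$. By the minimax theorem,
$$\min_{\mathcal T}h(\mathcal T(\psi))=\sup_Gm_G,\qquad m_G:=\min_\omega\{h(\omega)+\operatorname{Tr}G\omega_R\},$$
where $G$ runs over self-adjoint operators with $\operatorname{Tr}G\psi_R=0$. Subtracting small multiples of $I$, we may require $\operatorname{Tr}G\psi_R<0$ instead.

Fix such a $G$, and let $G^{(k)}$ be its copy on the $k$-th factor of $R^n$. Let $\Pi$ be the spectral projection of $\sum_kG^{(k)}$ for $(-\infty,0]$. By the law of large numbers, $\operatorname{Tr}\Pi\psi^{\otimes n}\to1$.

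Using orthonormal vectors $|*\rangle$ and $|x\rangle$, $x\in\mathcal X$, define isometries on $R^n$ by
$$U_x:=\Pi\otimes|*\rangle+(I-\Pi)\otimes|x\rangle .$$
They agree on $\operatorname{ran}\Pi$, and the ranges of any two intersect exactly in $\operatorname{ran}\Pi\otimes|*\rangle$. Hence, for positive definite $W_x$ on $R^nA^n$ or $R^nB^n$,
$$D_P^{\rm LE}\big((U_xW_xU_x^*)_x\big)=\min_{\omega=\Pi\omega\Pi}\sum_xP(x)D(\omega\|W_x).\tag{6}$$

We apply (5) to the inputs $U_x\sigma^{\otimes n}U_x^*$. Let $\phi$ be the pure state proportional to $\Pi\psi^{\otimes n}\Pi$. Since $\|\phi-\psi^{\otimes n}\|_1\to0$, (6) bounds the input divergence by
$$-\operatorname{Tr}\phi\log\sigma^{\otimes n}=-n\log(1+\delta)+o(n)\le o(n).$$
On the output side, (3) shows that every state $\omega=\Pi\omega\Pi$ satisfies
$$\sum_xP(x)D(\omega\|\tau_x^{\otimes n})\ge\sum_kh(\omega^{(k)})\ge nm_G-\operatorname{Tr}\omega\sum_kG^{(k)}\ge nm_G .$$
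Thus $nm_G\le nD_P^{\rm am}(\mathcal N)+o(n)$. ∎

Let $z$ run over the families $(\rho_x,\sigma_x)_x$ of Lemma III.1, with arbitrary $R_x$ and arbitrary common marginal. Put
$$F(\mathcal T,z):=\sum_xP(x)\big[D(\mathcal T(\rho_x)\|\mathcal N_x(\sigma_x))-D(\rho_x\|\sigma_x)\big].$$
This function is continuous and convex in $\mathcal T$. For two families $z,z'$ and $t\in(0,1)$, the family $(t\rho_x\oplus(1-t)\rho_x',\,t\sigma_x\oplus(1-t)\sigma'_x)_x$ gives the value $tF(\mathcal T,z)+(1-t)F(\mathcal T,z')$. Fan's minimax theorem [19] therefore yields
$$\Gamma:=\min_{\mathcal T}\sup_zF(\mathcal T,z)=\sup_z\min_{\mathcal T}F(\mathcal T,z).\tag{7}$$

The next lemma adapts the smoothing argument behind the chain rule of Fang, Fawzi, Renner and Sutter [8]. Lemma III.1 allows one input to serve all $x$.

**Lemma III.4.**
$$\Gamma\le\liminf_{n\to\infty}\frac1n\sup_\psi\inf_{\mathcal T_n}\sum_xP(x)D^{\rm meas}(\mathcal T_n(\psi)\|\mathcal N_x^{\otimes n}(\psi)).$$

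*Proof.* Fix $z$ and $a_x>D(\rho_x\|\sigma_x)$, and apply Lemma III.1. Put $\tau_x:=\mathcal N_x(\sigma_x)$ and $p_x:=\operatorname{Tr}\tilde\rho_{n,x}$. For a channel $\mathcal T_n$, put $\omega_x:=\mathcal T_n(\tilde\rho_{n,x})/p_x$.

The operation $\mathcal L_{n,x}$ acts on the reference, so it succeeds with probability $p_x$ under both $\mathcal T_n$ and $\mathcal N_x^{\otimes n}$. Measuring only after success, and using (3), gives
$$\begin{aligned}D^{\rm meas}(\mathcal T_n(\psi_n)\|\mathcal N_x^{\otimes n}(\psi_n))&\ge p_xD^{\rm meas}\big(\omega_x\,\|\,e^{na_x}\tau_x^{\otimes n}/p_x\big)\\&\ge p_x\big[D(\omega_x\|\tau_x^{\otimes n})-na_x-O(\log n)\big]\\&\ge D(\mathcal T_n(\rho_x^{\otimes n})\|\tau_x^{\otimes n})-na_x-o(n).\end{aligned}$$
The last step is uniform in $\mathcal T_n$, by Fannes' inequality and $\|\log\tau_x^{\otimes n}\|=O(n)$.

Let $\mathcal T^{(k)}$ be the channel obtained from $\mathcal T_n$ by feeding $\rho_A$ into all inputs except the $k$-th and keeping only the $k$-th output. It does not depend on $x$, and the $k$-th marginal of $\mathcal T_n(\rho_x^{\otimes n})$ is $\mathcal T^{(k)}(\rho_x)$. By (3), the $P$-average of the last line above is at least
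$$\sum_{k=1}^nF(\mathcal T^{(k)},z)-n\sum_xP(x)\big[a_x-D(\rho_x\|\sigma_x)\big]-o(n).$$
Divide by $n$ and let $n\to\infty$. Then let $a_x\searrow D(\rho_x\|\sigma_x)$ and use (7). ∎

### C. Duality and additivity

**Definition III.5.** A channel $\mathcal T$ and self-adjoint operators $(H_x)_x$ on $A$ form an *admissible pair* if
$$D(\mathcal T(\rho)\|\mathcal N_x(\sigma))\le D(\rho\|\sigma)+\operatorname{Tr}\rho_AH_x\tag{8}$$
for all $x$, all $R$, all states $\rho$ and all $\sigma\ge0$ on $RA$.

As with (5), it suffices to check (8) for $\sigma>0$. By (1) and monotonicity, (8) always holds with $H_x=(\log\Lambda)I$.

**Theorem III.6.** *We have*
$$D_P^{\rm am}(\mathcal N)=\Gamma=\min\lambda_{\max}\Big(\sum_xP(x)H_x\Big),$$
*where the minimum is over admissible pairs. It is attained by a pair with $\sum_xP(x)H_x=\Gamma I$.*

*Proof.* Apply Lemma III.3 to $\mathcal N^{\otimes n}$. Together with Lemma III.4, (2) and (5), it gives $\Gamma\le D_P^{\rm am}(\mathcal N)$.

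Let $(\mathcal T,H)$ be admissible, let $\sigma_x>0$, and let $\rho$ attain $D_P^{\rm LE}((\sigma_x)_x)$. Using $\mathcal T(\rho)$ as a candidate for the output divergence and averaging (8), we get
$$D_P^{\rm am}(\mathcal N)\le\lambda_{\max}\Big(\sum_xP(x)H_x\Big).$$

It remains to find an admissible pair with $\sum_xP(x)H_x=\Gamma I$. Let $\mathcal T$ attain the first minimum in (7). For a state $\xi$ on $A$, put
$$f_x(\xi):=\sup\big\{D(\mathcal T(\rho)\|\mathcal N_x(\sigma))-D(\rho\|\sigma):\ R,\ \rho_A=\xi,\ \sigma>0\big\}\le\log\Lambda .$$
Taking direct sums shows that $f_x$ is concave. Also, $\sup_\xi\sum_xP(x)f_x(\xi)=\Gamma$.

The convex functions $-P(x)f_x$, $x\in\operatorname{supp}P$, have the same effective domain. Hence the conjugate of their sum is the infimal convolution of their conjugates, and the infimum is attained [20, Theorem 16.4]. Evaluating at zero gives self-adjoint $Y_x$ and real $c_x$ such that
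$$\sum_xY_x=0,\qquad\sum_xc_x=\Gamma,\qquad P(x)f_x(\xi)+\operatorname{Tr}\xi Y_x\le c_x\ \text{ for all }\xi.$$
Take $H_x:=(c_xI-Y_x)/P(x)$ on $\operatorname{supp}P$, and $H_x:=(\log\Lambda)I$ elsewhere. ∎

Putting $\rho=\sigma=\psi$ in (8) gives
$$D_P^{\rm b,Um}(\mathcal N)\le D_P^{\rm am}(\mathcal N).\tag{9}$$
We also obtain the channel version of the strong cq-additivity of [1].

**Corollary III.7.** *Let $\mathcal N$ and $\mathcal N'$ be families as in Theorem I.1, and let $P$ be a distribution on $\mathcal X\times\mathcal X'$ with marginals $P_1,P_2$. Then*
$$D_P^{\rm am}\big((\mathcal N_x\otimes\mathcal N'_{x'})_{x,x'}\big)=D_{P_1}^{\rm am}(\mathcal N)+D_{P_2}^{\rm am}(\mathcal N').$$

*Proof.* Product inputs $\sigma_x\otimes\sigma'_{x'}$ and the explicit formula for $D_P^{\rm LE}$ give "$\ge$". For "$\le$", take optimal admissible pairs for the two families. Applying (8) twice shows that $\mathcal T\otimes\mathcal T'$ and $H_x\otimes I+I\otimes H'_{x'}$ form an admissible pair. ∎

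### D. Instruments with scores

The cost in (8) depends on the input. We now replace it by a classical score whose $P$-average is the same for every outcome.

**Lemma III.8.** *Let $c>D_P^{\rm am}(\mathcal N)$. There are a finite instrument $(\mathcal T_y)_{y\in\mathcal Y}$, a strictly positive distribution $\pi$ on $\mathcal Y$, and functions $g_x:\mathcal Y\to\mathbb R$ with the following properties. First, $\sum_xP(x)g_x(y)=c$ for every $y$. Second, for all sufficiently small $s>0$,*
$$\sum_ye^{-sg_x(y)}Q_{1+s}\big(\mathcal T_y(\rho)\,\|\,\pi(y)\mathcal N_x(\sigma)\big)\le Q_{1+s}(\rho\|\sigma)\tag{10}$$
*holds for all $x$, all $R$, and all $\rho,\sigma\ge0$ on $RA$.*

*Proof.* Take an admissible pair with $\sum_xP(x)H_x=\Gamma I$. Let $E_1,\dots,E_m$ be a POVM that is a basis of the self-adjoint operators on $A$, and expand $H_x=\sum_yh_x(y)E_y$. Uniqueness of the expansion gives $\sum_xP(x)h_x(y)=\Gamma$ for every $y$.

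Choose $\delta\in(0,1)$ so small that
$$\gamma:=c-(1-\delta)\Gamma-\delta\log(m\Lambda)>0 .$$
Fix a state $\tau$ on $B$, and for $1\le y\le m$ define
$$\begin{aligned}\mathcal T_0&:=(1-\delta)\mathcal T,&\pi(0)&:=1-\delta,&g_x(0)&:=c,\\\mathcal T_y&:=\delta\operatorname{Tr}(E_y\,\cdot)\,\tau,&\pi(y)&:=\delta/m,&g_x(y)&:=c+\tfrac{1-\delta}\delta\big(h_x(y)-\Gamma\big).\end{aligned}$$
The first property is immediate. Put
$$\widehat{\mathcal T}:=\bigoplus_y\mathcal T_y,\qquad\mathcal M_x:=\bigoplus_ye^{g_x(y)}\pi(y)\mathcal N_x .\tag{11}$$

The channel $\delta^{-1}\bigoplus_{y\ge1}\mathcal T_y$ is dominated by $m\Lambda\bigoplus_{y\ge1}m^{-1}\mathcal N_x$. Together with (8), this gives, for every state $\rho$,
$$D\Big(\widehat{\mathcal T}(\rho)\,\Big\|\,\bigoplus_y\pi(y)\mathcal N_x(\sigma)\Big)\le D(\rho\|\sigma)+(1-\delta)\operatorname{Tr}\rho_AH_x+\delta\log(m\Lambda).$$
Inserting the factors $e^{g_x(y)}$ lowers the left side by
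$$\sum_yg_x(y)\operatorname{Tr}\mathcal T_y(\rho)=c+(1-\delta)(\operatorname{Tr}\rho_AH_x-\Gamma).$$
Hence $D(\widehat{\mathcal T}(\rho)\|\mathcal M_x(\sigma))\le D(\rho\|\sigma)-\gamma$.

Iterating this inequality gives $D_1^{\rm reg}(\widehat{\mathcal T}\|\mathcal M_x)\le-\gamma$. By Theorem II.1(c), $D_{1+s}^{\rm reg}(\widehat{\mathcal T}\|\mathcal M_x)\le0$ for all small $s$. Theorem II.1(b) and homogeneity now give (10). ∎

Each such instrument controls one weighted average of the scores. By switching between instruments according to Blackwell's rule [15], a device can control all the scores at once.

**Proposition III.9.** *Suppose that $\sum_xP(x)r_x>D_P^{\rm am}(\mathcal N)$ for every $P$. There are $s,\gamma>0$ and a causal device with classical memory such that, for all large $n$ and every adaptive strategy with $n$ uses,*
$$Q_{1+s}(\omega\|\rho_x)\le e^{sn(r_x-\gamma)},\qquad x\in\mathcal X.\tag{12}$$
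*Here $\omega$ and $\rho_x$ are the states before the final measurement when the strategy is run on the device and on $\mathcal N_x$, respectively.*

*Proof.* For each $P$, apply Lemma III.8 with some $c<\sum_xP(x)r_x$. The finitely many strict inequalities $\sum_xP'(x)(g_x(y)-r_x)<0$ then hold for all $P'$ near $P$.

By compactness, there are finitely many such instruments, indexed by $j$, and a $\gamma>0$ with the following property. Put
$$v^j(y):=\big(g^j_x(y)-r_x+2\gamma\big)_{x\in\mathcal X}.$$
Then for every $w\in[0,\infty)^{\mathcal X}$ there is a $j$ with $\langle w,v^j(y)\rangle\le0$ for all $y$. Fix an $s$ for which all these instruments satisfy (10), and let $L:=\max_{j,y}\|v^j(y)\|_2$.

The device stores a vector, initially $u_0=0$. At the $k$-th use it applies the instrument $j_k$ associated with the coordinatewise positive part $w=(u_{k-1})_+$. On obtaining $y_k$, it sets $u_k:=u_{k-1}+v^{j_k}(y_k)$. Then
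$$\|(u_k)_+\|_2^2\le\|(u_{k-1})_++v^{j_k}(y_k)\|_2^2\le\|(u_{k-1})_+\|_2^2+L^2 .$$
So every coordinate of $u_n$ is at most $L\sqrt n$.

For a history $\mathbf y$, write $G_x(\mathbf y):=\sum_ig_x^{j_i}(y_i)$ and $\pi(\mathbf y):=\prod_i\pi^{j_i}(y_i)$. For $n\ge(L/\gamma)^2$, every history of length $n$ satisfies
$$G_x(\mathbf y)\le n(r_x-\gamma).$$

Fix $x$. Let $\omega_{\mathbf y}$ be the experimenter's subnormalized state given $\mathbf y$, and let $\rho_{x,k}$ be the state after $k$ uses of $\mathcal N_x$. Put
$$Z_k:=\sum_{|\mathbf y|=k}e^{-sG_x(\mathbf y)}Q_{1+s}(\omega_{\mathbf y}\|\pi(\mathbf y)\rho_{x,k}).$$
We have $Z_0=1$. Monotonicity under the experimenter's channels and (10) give $Z_{k+1}\le Z_k$. Since $\sum_{|\mathbf y|=n}\pi(\mathbf y)=1$, discarding the history gives
$$Q_{1+s}(\omega\|\rho_x)\le\sum_{|\mathbf y|=n}Q_{1+s}(\omega_{\mathbf y}\|\pi(\mathbf y)\rho_x)\le e^{sn(r_x-\gamma)}Z_n\le e^{sn(r_x-\gamma)}.\qquad∎$$

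### E. Regularization

*Proof of Theorem I.1.* Lemma III.4, Theorem III.6 and (2) give
$$\liminf_{n\to\infty}\tfrac1nD_P^{{\rm b},\mathbf q}(\mathcal N^{\otimes n})\ge D_P^{\rm am}(\mathcal N).$$
Since $C^{{\rm b},\mathbf q}\ge D_P^{{\rm b},\mathbf q}$ for every $P$, both lower bounds follow. By (2), it suffices to prove the upper bounds for $D^{\max}$.

Let $c>D_P^{\rm am}(\mathcal N)$, and take $\widehat{\mathcal T}$ and $\mathcal M_x$ from (11). The maps $\mathcal M_x$ have invertible Choi operators. By (10),
$$Q_{1+s}(\widehat{\mathcal T}^{\otimes n}(\psi)\|\mathcal M_x^{\otimes n}(\psi))\le1 .$$
Apply Lemma III.2 with $\varepsilon=1/n$ and $\lambda=n^{2/s}$. By (1), we may take $\log L=O(n)$. We obtain channels $\mathcal T'_n$ with
$$D^{\max}(\mathcal T_n'(\psi)\|\mathcal M_x^{\otimes n}(\psi))\le O(\log n),$$
uniformly in $x$ and $\psi$.

Dephasing the register $\mathcal Y^n$ leaves $\mathcal M_x^{\otimes n}$ unchanged, so we may assume $\mathcal T'_n=\bigoplus_{\mathbf y}\mathcal T'_{\mathbf y}$. The channel $\mathcal T_n:=\sum_{\mathbf y}\mathcal T'_{\mathbf y}$ then satisfies
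$$\begin{aligned}D^{\max}(\mathcal T_n(\psi)\|\mathcal N_x^{\otimes n}(\psi))&\le\sum_{\mathbf y}D^{\max}\big(\mathcal T'_{\mathbf y}(\psi)\,\|\,\pi^{\otimes n}(\mathbf y)\mathcal N_x^{\otimes n}(\psi)\big)\\&\le O(\log n)+\sum_{\mathbf y}\operatorname{Tr}\mathcal T'_{\mathbf y}(\psi)\sum_{k=1}^ng_x(y_k).\end{aligned}$$
The $P$-average of the last term is $nc$ for every $\psi$. Letting $c\searrow D_P^{\rm am}(\mathcal N)$ proves the first identity.

For the second identity, let $r>C^{\rm am}(\mathcal N)\ge0$, and apply Proposition III.9 with $r_x\equiv r$. Used in parallel, the device is a channel that satisfies the hypothesis of Lemma III.2 for the maps $\mathcal N_x^{\otimes n}$, with
$$\lambda=e^{nr},\qquad\varepsilon=e^{-sn\gamma/2},\qquad L=\Lambda^n.$$
Hence $C^{\rm b,max}(\mathcal N^{\otimes n})\le nr+O(1)$. ∎

## IV. Hypothesis exclusion

### A. Error exponents

On a fixed system there are invertible states $\Omega_n=\int\omega^{\otimes n}d\mu(\omega)$ and a polynomial $g$ such that $g(n)\Omega_n$ dominates every permutation-invariant state [21]. The measure $\mu$ is unitarily invariant, so $\Omega_n$ commutes with every tensor power. Tests built from such states were used in [22].

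**Lemma IV.1.** *Let $\tau_x>0$ and $\sum_xP(x)b_x<D_P^{\rm LE}((\tau_x)_x)$. For some $\kappa>0$ and all large $n$, there are $M_{n,x}\ge0$ with*
$$(1-e^{-\kappa n})I\le\sum_xM_{n,x}\le I,\qquad\operatorname{Tr}M_{n,x}\tau_x^{\otimes n}\le e^{-nb_x}.$$

*Proof.* By rescaling $\tau_x$ and shifting $b_x$, we may assume that the $\tau_x$ are states. By assumption, there is an $\eta>0$ such that every state $\hat\omega$ admits an $x=x(\hat\omega)$ with $D(\hat\omega\|\tau_x)>b_x+3\eta$.

As $s\searrow0$, the function $-s^{-1}\log\operatorname{Tr}\omega^{1-s}\tau_x^s$ increases to the continuous function $D(\omega\|\tau_x)$. By Dini's theorem, the convergence is uniform. Hence there are $s\in(0,1)$ and $\delta>0$ such that, for $x=x(\hat\omega)$,
$$\|\omega-\hat\omega\|_1\le\delta\quad\Longrightarrow\quad\operatorname{Tr}\omega^{1-s}\tau_x^s\le e^{-s(b_x+2\eta)}.\tag{13}$$

Choose $\theta\in(0,1)$ with $(1-\theta)(b_x+\eta)>b_x$ for all $x$. Perform tomography on $\lceil\theta n\rceil$ systems to obtain an estimate $\hat\omega$, and put $x:=x(\hat\omega)$. On the remaining $m$ systems, measure the spectral projection
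$$T_x:=\{\Omega_m\ge e^{m(b_x+\eta)}\tau_x^{\otimes m}\}.$$
Output $x$ if this test accepts, and be inconclusive otherwise.

For large $n$, the probability of the output $x$ on $\tau_x^{\otimes n}$ is at most
$$\operatorname{Tr}T_x\tau_x^{\otimes m}\le e^{-m(b_x+\eta)}\le e^{-nb_x}.$$

Now run the measurement on an arbitrary $\omega^{\otimes n}$. By Hoeffding's inequality, the estimate is within $\delta$ of $\omega$ except with exponentially small probability, uniformly in $\omega$. When it is, we use (13) and the fact that $\Omega_m$ commutes with both tensor powers to get
$$\begin{aligned}\operatorname{Tr}\omega^{\otimes m}(I-T_x)&\le e^{sm(b_x+\eta)}\operatorname{Tr}\omega^{\otimes m}\Omega_m^{-s}(\tau_x^s)^{\otimes m}\\&\le g(m)^se^{sm(b_x+\eta)}(\operatorname{Tr}\omega^{1-s}\tau_x^s)^m\le g(m)^se^{-sm\eta}.\end{aligned}$$

Finally, average the measurement over permutations, which does not change its statistics on tensor powers. The norm of the resulting inconclusive effect $M_?$ is attained on a permutation-invariant state. Therefore
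$$\|M_?\|\le g(n)\operatorname{Tr}M_?\Omega_n\le g(n)\max_\omega\operatorname{Tr}M_?\omega^{\otimes n},$$
which is exponentially small. ∎

*Proof of Theorem I.2.* (i) Choose $\sigma_x>0$ on $RA$ such that, with $\tau_x:=\mathcal N_x(\sigma_x)$,
$$\sum_xP(x)r_x<D_P^{\rm LE}((\tau_x)_x)-D_P^{\rm LE}((\sigma_x)_x).$$
Let $\rho$ attain $D_P^{\rm LE}((\sigma_x)_x)$. Choose $a_x>D(\rho\|\sigma_x)$ such that $b_x:=r_x+a_x$ satisfies the hypothesis of Lemma IV.1, and let $M_{n,x}$ be the resulting effects on $(RB)^n$.

Apply Lemma III.1 with $RA$ in place of $A$, trivial $R_x$, and $\rho_x=\rho$. This gives a state $\psi_n$ and effects $0\le F_{n,x}\le I$ on $R'_n$ with $\tilde\rho_{n,x}=\operatorname{Tr}_{R'_n}F_{n,x}\psi_n$.

Use the input $\psi_n$ and the effects $F_{n,x}\otimes M_{n,x}$, whose sum is at most $I$. Then
$$e_x=\operatorname{Tr}M_{n,x}\mathcal N_x^{\otimes n}(\tilde\rho_{n,x})\le e^{na_x}\operatorname{Tr}M_{n,x}\tau_x^{\otimes n}\le e^{-nr_x}.$$
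On any channel $\mathcal T_n$, the probability of a conclusive outcome is
$$\sum_x\operatorname{Tr}M_{n,x}\mathcal T_n(\tilde\rho_{n,x})\ge\operatorname{Tr}\Big[\sum_xM_{n,x}\,\mathcal T_n(\rho^{\otimes n})\Big]-\sum_x\|\tilde\rho_{n,x}-\rho^{\otimes n}\|_1 .$$
This tends to $1$ exponentially fast, uniformly in $\mathcal T_n$.

(ii) Use the device of Proposition III.9. By (4) and (12),
$$(\operatorname{Tr}M_x\omega)^{1+s}\le e^{sn(r_x-\gamma)}e_x^s\le e^{-sn\gamma}.$$
Taking the $(1+s)$-th root and summing over $x$ gives the claim. ∎

**Corollary IV.2.** *Let $\mathcal N$ be as in Theorem I.1. Let $p_{\rm err}(n)$ be the optimal error probability of adaptive exclusion with no inconclusive outcome, under a strictly positive prior. Then*
$$\limsup_{n\to\infty}-\frac1n\log p_{\rm err}(n)\le C^{\rm am}(\mathcal N)=\inf_m\frac1mC^{\rm b,max}(\mathcal N^{\otimes m}).$$

*Proof.* Such strategies are conclusive on every device, so the inequality follows from Theorem I.2(ii). The channel divergence of $D^{\max}$ is additive [23], so $C^{\rm b,max}$ is subadditive. The equality then follows from Theorem I.1 and Fekete's lemma. ∎

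The term $m=1$ is the bound of [4, Theorem 26].

### B. Examples

Let $\mathcal X=\{1,2\}$ and $A=\mathbb C^2$. Given trace non-increasing CP maps $\mathcal F_x$, define
$$\mathcal N_x^0(\rho):=\mathcal F_x(\rho)\oplus\big(\operatorname{Tr}\rho-\operatorname{Tr}\mathcal F_x(\rho)\big)|x\rangle\langle x|,\qquad\mathcal N_x^\varepsilon:=(1-\varepsilon)\mathcal N_x^0+\varepsilon\mathcal D,$$
where $\mathcal D$ is completely depolarizing. For $\varepsilon\in(0,1)$, the Choi operators of the $\mathcal N_x^\varepsilon$ are invertible.

We use two observations. First, by compactness, $D_P^{\rm b,Um}(\mathcal N^\varepsilon)$ and $C^{\rm b,Um}(\mathcal N^\varepsilon)$ are lower semicontinuous at $\varepsilon=0$. Second, if a channel has finite relative entropy to both $\mathcal N_1^0$ and $\mathcal N_2^0$, then its Kraus operators lie in the Kraus spans of both $\mathcal F_1$ and $\mathcal F_2$.

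**Example IV.3 (amortization is needed).** Let $\mathcal F_1=\mathcal F_2=K(\cdot)K$ with $K=\operatorname{diag}(1,2^{-1/2})$, and let $P$ be strictly positive. No channel has only multiples of $K$ as its Kraus operators, so $D_P^{\rm b,Um}(\mathcal N^0)=+\infty$. By (9), $D_P^{\rm am}(\mathcal N^\varepsilon)\to+\infty$ as $\varepsilon\searrow0$.

On the other hand, both $n$-fold outputs dominate $(1-\varepsilon)^nK^{\otimes n}\psi K^{\otimes n}$. Hence, for all $n$ and $\psi$,
$$\frac1nD_P^{\rm LE}\big(((\mathcal N_x^\varepsilon)^{\otimes n}(\psi))_x\big)\le\log\frac2{1-\varepsilon}.$$

**Example IV.4 (the converse bound improves strictly).** For $L>0$, let $\mathcal F_x(\rho)=\frac12w_x\rho\oplus\frac12\operatorname{Tr}S_x\rho$, where
$$w_1=1,\qquad w_2=e^{-2L},\qquad S_1=\operatorname{diag}(e^{-2L},1),\qquad S_2=\operatorname{diag}(1,e^{-L}).$$

A channel with Kraus operators in the common span lands in the first summand with a probability $t$ that does not depend on the input. Feed in the $x$-th basis vector and measure which summand occurs. The relative entropy to $\mathcal N_x^0$ is then at least $2L(1-t)$ for $x=1$, and at least $L(1+t)$ for $x=2$. Therefore
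$$\liminf_{\varepsilon\searrow0}C^{\rm b,Um}(\mathcal N^\varepsilon)\ge\tfrac43L .$$

Now put $\ell:=\log\frac2{1-\varepsilon}$. The following two pairs are admissible for $\mathcal N^\varepsilon$:
$$\big(\mathrm{id}\oplus0,\ H_x=(\ell-\log w_x)I\big),\qquad\big(0\oplus\operatorname{Tr},\ H_x=\ell I-\log S_x\big).$$
For the first, this follows from CP domination. For the second, use $\mathcal N_x^\varepsilon\ge e^{-\ell}\big(0\oplus\operatorname{Tr}(S_x\,\cdot)\big)$ and dephase $A$.

For $P=(p,1-p)$, Theorem III.6 gives
$$D_P^{\rm am}(\mathcal N^\varepsilon)\le\ell+L\min\big\{2(1-p),\max\{2p,1-p\}\big\}\le\ell+L .$$
Thus, for $L>3\log2$ and all small $\varepsilon>0$,
$$C^{\rm am}(\mathcal N^\varepsilon)<C^{\rm b,Um}(\mathcal N^\varepsilon)\le C^{\rm b,max}(\mathcal N^\varepsilon).$$

One could also combine the argument of [5], which uses a memoryless auxiliary channel, with the strong converse of [10, 11]. This would give the bound $\inf_{\mathcal T}\max_xD_1^{\rm reg}(\mathcal T\|\mathcal N_x)$, which is at least $C^{\rm b,Um}$. In this example, Corollary IV.2 is strictly stronger than that bound as well.
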